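# The Privacy Noise Threshold for Final-State Convergence in Distributed Nonconvex Stochastic Optimization with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed algorithms fix the number of iterations $T$ in advance, tune their step-sizes to $T$, and return the final state. This paper asks whether one fixed cost function can infer $T$ from the step-sizes and thereby spoil the output of every long run. We study the differentially private quantized algorithm of Chen, Wang and Zhang, with step-sizes of orders $T^{-u}$ and $T^{-v}$ and privacy noise of standard deviation $(k+1)^w$. For $w\ge0$, the answer is yes exactly when $w\le 2v-u-\frac12$. Below this threshold, the outputs on a smooth, unimodal scalar problem converge in mean square to a nonstationary point. This disproves the general nonconvex convergence theorem stated for the algorithm. Above the threshold, the noise makes runs with neighboring horizons nearly indistinguishable. Then, for every smooth problem bounded from below, the mean square gradient at the output decays polynomially on average over short windows of horizons. The averaging cannot be removed in general. The exact threshold is also obtained for a range of decaying noises, where the quantizer determines it.

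## I. Introduction

Step-sizes in nonconvex stochastic optimization are often kept constant during a run and tuned to its length $T$, called the horizon. Chen, Wang and Zhang [1] use this design to combine differential privacy with quantized communication. Their nodes perturb and round their states before sending them, and a consensus step-size damps the resulting errors. Theorem 2 of [1] asserts that the final state approaches stationarity along a subsequence of horizons, assuming neither convexity nor bounded gradients.

Other available guarantees are of two kinds. The first concerns an average over the iterates of one run [2]–[4], or most iterates in its tail [5]. The second concerns the last iterate of one infinite run with decreasing step-sizes [6], [7]. Neither applies to the final states of horizon-tuned runs, because changing $T$ changes the whole trajectory.

The closest negative result is due to Drori and Shamir [8, Th. 1]. Given a horizon, they choose an initial point, and in the noisy case a large dimension, for which the output has a large gradient. This excludes uniform complexity bounds. However, their instance depends on $T$, so it does not show what happens on a fixed problem as $T\to\infty$.

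These observations raise two questions. Can one fixed problem make the output nonstationary for *all* large horizons? If so, can the privacy noise prevent this? The contributions of this paper are as follows.

- A fixed scalar problem is constructed whose outputs converge to a nonstationary point. The disagreement between nodes reveals the step-size ratio, and hence $T$. The cost function delays the descent until the run is about to stop. In particular, [1, Th. 2] is false as stated.
- Sufficient noise is shown to hide the horizon from the cost function. This gives convergence of the final state for most horizons, with an explicit rate and no added assumption on the costs.
- The two results meet at an exact threshold for all admissible constant and increasing noises, and for a range of decaying noises. A second example shows that exceptional horizons can remain above the threshold.

Section II formulates the problem, and Section III presents the results. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

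*Notation:* $|\cdot|$ is the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $w_\pm=\max\{\pm w,0\}$. A bar denotes the average over nodes. An $n\times n$ matrix acts on stacked vectors through its Kronecker product with $I_r$. Constants $c,C>0$ may depend on the problem and the fixed algorithm parameters, but not on horizons or iteration indices. We write $a\asymp b$ if $cb\le a\le Cb$. All estimates are for sufficiently large horizons.

## II. Preliminaries and problem formulation

### A. Graph theory

There are $n\ge2$ nodes on a connected undirected graph. The matrix $\mathcal A=(a_{ij})$ has positive entries on the edges, possibly including self-loops, and zeros elsewhere. Let $\mathcal L=I_n-\mathcal A$.

**Assumption 1.** $\mathcal A$ is doubly stochastic.

### B. Distributed stochastic optimization

The nodes seek a stationary point of
$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^r. \tag{1}$$
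At iteration $k$, Node $i$ obtains a sampled gradient $\nabla f_i(x_{i,k})+\zeta_{i,k}$.

**Assumption 2.** Each $f_i$ is bounded from below and has an $L$-Lipschitz gradient. Given the past, $\zeta_{i,k}$ has mean zero and second moment at most $\sigma_\ell^2$.

**Remark 1.** Assumption 2 covers the sampling method of [1] for every sample-size.

### C. Quantized communication

Fix $\Delta>0$. The quantizer $Q$ rounds a real number $y$ randomly to one of its two neighbors in $\Delta\mathbb Z$, so that $\mathbb EQ(y)=y$. It acts on vectors coordinatewise.

### D. The algorithm

From deterministic initial states that do not depend on $T$, the algorithm of [1] computes, for $k=0,\dots,T-1$,
$$x_{i,k+1}=(1-\beta)x_{i,k}+\beta\sum_{j}a_{ij}Q(x_{j,k}+d_{j,k})-\alpha\big(\nabla f_i(x_{i,k})+\zeta_{i,k}\big), \tag{2}$$
where
$$\alpha=\alpha_T=a_1T^{-u},\quad \beta=\beta_T=a_2T^{-v},\quad d_{j,k}\sim N(0,\sigma_k^2I_r),\quad \sigma_k=(k+1)^w. \tag{3}$$
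The privacy noises, scalar roundings and data samples use fresh, independent randomness. Our $T$ is called $T+1$ in [1]. We write $x^T_{i,k}$ when the horizon matters.

**Assumption 3** ([1, Assumption 4]). $a_1>0$, $0<a_2<1$, $2u-v>1$, and $\frac12+w_+<v<u<1$.

The problem is to find the exponents for which
$$\liminf_{T\to\infty}\mathbb E|\nabla F(x^T_{i,T})|^2=0,\qquad i=1,\dots,n, \tag{4}$$
holds for all costs satisfying Assumption 2 and all initial states. Theorem 2 of [1] claims (4) throughout Assumption 3.

## III. Main result

Assumptions 1–3 are in force from now on. Define
$$\begin{aligned}
\kappa&=4v-2u-1-\max\{w,2w\},\\
w_0&=\min\{1-u,\ \tfrac43u-1,\ 2u-v-1,\ 2v-2w_+-1\},\\
\theta&=\min\{-\kappa,\ w_0-w_-\}.
\end{aligned} \tag{5}$$
Assumption 3 implies $u>3/4$, and thus $w_0>0$. The step-size ratio, the duration of the run and the noise intensity are
$$b=\alpha/\beta,\qquad \tau=\alpha T,\qquad \nu=\beta^2T^{2w_+}/\alpha. \tag{6}$$
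They satisfy $\tau\to\infty$, $\alpha\le\nu b^2$, $\beta\le\nu b$, and
$$b\tau\asymp T^{1+v-2u}\to0,\qquad \nu\tau\asymp T^{1+2w_+-2v}\to0,\qquad \frac{b^2T^{w_-}}{\nu\tau}\asymp T^{\kappa}. \tag{7}$$

### A. Nonconvergence analysis

**Theorem 1.** Suppose $\kappa\ge0$ and $v>2/3$. For every network, there are coercive costs $f_i\in C^2(\mathbb R)$ with bounded second derivatives, independent of $T$, with the following properties. The function $F$ is unimodal, and its only stationary points are an inflection at $0$ and the minimizer $2$. If all nodes start at any $y_0<0$, then:

(i) $\liminf_{T\to\infty}\mathbb E|F'(x^T_{i,T})|^2>0$ for every $i$.

(ii) If $\kappa>0$, there is $x^\circ\in(0,2)$ such that $\mathbb E|x^T_{i,T}-x^\circ|^2\to0$ for every $i$. Every point of $(0,2)$ is the limit for some $y_0$.

**Proof.** See Appendix B. ∎

**Remark 2.** With losses $\ell_i(x,\xi)=f_i(x)+\xi x$ and centered data in $[-1,1]$, this example satisfies all hypotheses of [1, Th. 2]. Step 6 of the proof of that theorem bounds $\alpha\sum_k\mathbb E|\nabla F(\bar x^T_k)|^2$. It then identifies $\bar x^T_k$ with the final state of a shorter run, although the two runs have different step-sizes. Our example does not satisfy the Polyak–Łojasiewicz condition, so it does not affect the results of [1] under that condition.

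**Remark 3.** A uniformly random iterate $\bar x^T_k$ of one run always has mean square gradient $O(T^{u-1})$, by Lemma A.2(iv). Theorem 1 shows that choosing the *horizon* at random gives no such guarantee. The example is tuned to $a_1,a_2,u,v$, and is not claimed to be typical.

### B. Indistinguishability analysis

The next theorem resembles a privacy guarantee in which the horizon is the secret.

**Theorem 2.** Suppose $\kappa<0$ and $w>-w_0$, so that $\theta>0$. Let $\varphi:\mathbb R^r\to\mathbb R$ be bounded and Lipschitz. Then, for $N/2\le T\le N$ and $0\le s\le\alpha_TT$,
$$\Big|\mathbb E\varphi\big(\bar x^T_{\lfloor s/\alpha_T\rfloor}\big)-\mathbb E\varphi\big(\bar x^N_{\lfloor s/\alpha_N\rfloor}\big)\Big|\le C_\varphi\Big(1+\frac{N-T}{N^u}\Big)N^{-\theta/2}. \tag{8}$$

**Proof.** See Appendix C. ∎

**Remark 4.** The threshold has a simple informal explanation. Predicting the stopping time $\tau$ within $O(1)$ requires knowing $b$ within $O(b/\tau)$. A drift observed for time $\tau$ in noise of intensity $\nu$ can be estimated within $\sqrt{\nu/\tau}$. Thus, for $w\ge0$, prediction is possible when $\nu\tau=O(b^2)$, which means $\kappa\ge0$. For $w<0$, the message variance near a grid point has order $\Delta\sigma_k$, which exceeds $\sigma_k^2$. This is why $2w$ becomes $w$ in (5).

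### C. Convergence analysis

**Theorem 3.** Suppose $\kappa<0$ and $w>-w_0$. Let $I_N$ consist of the $\lceil N^{u+\theta/4}\rceil$ integers immediately below $N$. Then, for every $i$,
$$\frac1{|I_N|}\sum_{T\in I_N}\mathbb E|\nabla F(x^T_{i,T})|^2=O(N^{-\theta/4}). \tag{9}$$
In particular, (4) holds, and the convergence takes place along a set of horizons of density one.

**Proof.** Let $U^T_k=F(\bar x^T_k)-\frac1n\sum_i\inf f_i$. The function $\varphi=\min\{|\nabla F|^2,2LU_0\}$ is bounded and Lipschitz. Since $|\nabla F(\bar x^T_T)|^2\le2LU^T_T$, we have
$$|\nabla F(x^T_{i,T})|^2\le2\varphi(\bar x^T_T)+4L(U^T_T-U_0)_++2L^2|x^T_{i,T}-\bar x^T_T|^2 .$$
Since $\theta\le1-u$, we have $I_N\subset[N/2,N]$. By Lemma A.2(ii), (v) and (7), the last two terms have expectation $O(N^{-\theta/2})$ for $T\in I_N$.

Put $k(T)=\lfloor a_1T^{1-u}/\alpha_N\rfloor<N$. Theorem 2 gives
$$\mathbb E\varphi(\bar x^T_T)\le\mathbb E|\nabla F(\bar x^N_{k(T)})|^2+CN^{-\theta/4}.$$
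For $T<N$, we have $a_1(T+1)^{1-u}-a_1T^{1-u}\ge(1-u)\alpha_N$. Hence, $k(\cdot)$ takes each value a bounded number of times. Lemma A.2(iv) then gives $\sum_{T\in I_N}\mathbb E|\nabla F(\bar x^N_{k(T)})|^2\le CN^u$, which proves (9).

Covering the horizons by consecutive windows shows that the Cesàro means tend to zero. For a nonnegative sequence, this implies convergence to zero along a set of density one. ∎

The exceptional horizons cannot always be removed.

**Theorem 4.** Let $(u,v,w)=(0.9,0.75,0.11)$, so that $\kappa<0$. For every network, there are scalar costs satisfying Assumption 2 and initial states such that
$$0=\liminf_{T\to\infty}\mathbb E|F'(x^T_{i,T})|^2<\limsup_{T\to\infty}\mathbb E|F'(x^T_{i,T})|^2 .$$

**Proof.** See Appendix D. ∎

### D. Privacy noise and utility

**Corollary 1.** Suppose that either (a) $w>-w_0$, which includes all $w\ge0$, or (b) $v>2/3$ and $v\ge3u/4$. Then, on any given network, (4) holds for all costs and initial states if and only if
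$$\max\{w,2w\}>4v-2u-1 .$$

**Proof.** Let $\kappa\ge0$. In case (a), we have $4v-2u-1\ge w>1+v-2u$, so $v>2/3$. Thus, Theorem 1 applies in both cases.

Let $\kappa<0$. In case (b) with $w<0$, we have $-w<2u+1-4v$. Under (b), each of the four terms defining $w_0$ is at least $2u+1-4v$. Thus, Theorem 3 applies in both cases. ∎

**Remark 5.** Since $v<u$, every admissible pair $(u,v)$ has exponents $w\ge0$ with $2v-u-\frac12<w<v-\frac12$. Therefore, (4) can always be restored without changing the step-sizes, by adding *more* privacy noise.

## IV. Examples

Let $\alpha=T^{-0.9}$ and $\beta=\frac12T^{-0.75}$. These exponents are used in [1] to illustrate convergence under general privacy noises. The construction in Appendix B gives $F'(x)=-a_0|x|^3$ on $[-1,1]$, with $a_0=\frac14\big(\frac{4\pi}{3\sqrt3}\big)^3\approx3.54$. For every $w<0.1$, the outputs converge to a nonstationary point. For $0.1<w<0.25$, property (4) holds for every problem.

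The table applies Corollary 1 to step-size exponents appearing in [1].

| $(u,v)$ | $w$ | $\kappa$ | Does (4) hold for all problems? |
|---|---|---|---|
| $(0.9,0.75)$ | $0$ | $0.2$ | No |
| $(0.9,0.75)$ | $0.2$ | $-0.2$ | Yes |
| $(0.9,0.7)$ | $-0.1$ | $0.1$ | No |
| $(0.9,0.7)$ | $0$ | $0$ | No |
| $(0.9,0.7)$ | $0.1$ | $-0.2$ | Yes |
| $(0.98,0.8)$ | $0.2$ | $-0.16$ | Yes |

The third and fifth rows are both used in the MNIST experiment of [1]. They lie on opposite sides of the threshold.

## V. Conclusion

Horizon-tuned step-sizes reveal the stopping time, and a fixed nonconvex problem can exploit this information at every large horizon. For the algorithm of [1], we have determined exactly how fast a nondecaying privacy noise must grow to prevent this. The answer extends to the decaying noises covered by Corollary 1. For the remaining decaying noises, only the sufficient condition for failure in Theorem 1 is proved. The exponent in (9) is not claimed to be optimal.

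## Appendix A. Useful lemmas

Let $W=I_n-\frac1n\mathbf 1\mathbf 1^\top$, $P=I_n-\beta\mathcal L$ and $Y_k=Wx_k$. Let $\nabla f(x_k)$ stack the vectors $\nabla f_i(x_{i,k})$, and let $D_k$ be their average. Put $\xi_{i,k}=Q(x_{i,k}+d_{i,k})-x_{i,k}$ and $\mu_k=\beta\mathcal A\xi_k-\alpha\zeta_k$. Then (2) becomes
$$\bar x_{k+1}=\bar x_k-\alpha D_k+\bar\mu_k,\qquad Y_{k+1}=PY_k-\alpha W\nabla f(x_k)+W\mu_k . \tag{10}$$

By connectivity, there is $\lambda>0$ such that $y^\top\mathcal Ly=\frac12\sum a_{ij}|y_i-y_j|^2\ge2\lambda|y|^2$ on $\mathbf 1^\perp$. On this invariant subspace, $\mathcal L$ is invertible, $|Py|\le(1-\lambda\beta)|y|$, and $|e^{-t\mathcal L}y|\le e^{-\lambda t}|y|$.

**Lemma A.1.** Let $\gamma\sim N(0,1)$ and $\chi(\sigma)=\sigma+\sigma^2$. The variable $Q(x+\sigma\gamma)-x$ has mean zero and fourth moment at most $C(1+\sigma^4)$. Its variance $V(\sigma,x)$ satisfies
$$c\chi(\sigma)\le V(\sigma,x)\le C\big(\chi(\sigma)+\min\{1,|x|\}\big),$$
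$$|V(\sigma,x)-V(\sigma',x')|\le C\big(|\chi(\sigma)-\chi(\sigma')|+|x-x'|\big).$$

**Proof.** The moment claims follow from unbiasedness and $|Q(y)-y|\le\Delta$. Let $\operatorname{dist}(y)$ be the distance from $y$ to $\Delta\mathbb Z$. Then $V=\sigma^2+\mathbb E\omega(x+\sigma\gamma)$, where $\omega=\operatorname{dist}\cdot(\Delta-\operatorname{dist})$. The function $\omega$ is bounded, $\Delta$-Lipschitz and zero at $0$. This gives both upper bounds.

The lower bound is immediate for $\sigma\ge1$. For $\sigma\le1$, use $\omega\ge\frac\Delta2\operatorname{dist}$ and an independent copy $\gamma'$:
$$2\,\mathbb E\operatorname{dist}(x+\sigma\gamma)\ge\mathbb E\operatorname{dist}(\sigma(\gamma-\gamma'))\ge\sigma\,\mathbb E\big[|\gamma-\gamma'|;\ |\gamma-\gamma'|\le\Delta/2\big].\qquad∎$$

In particular, $\mu_k$ is a martingale difference with conditional second moment at most $C\alpha\nu$. The next lemma follows the Lyapunov argument of [1, App. B].

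**Lemma A.2.** Let $U_k=F(\bar x_k)-\frac1n\sum_i\inf f_i$. For $0\le j\le k\le T$:

(i) $\|\nabla f(x_k)\|+\|\nabla f(\mathbf 1\otimes\bar x_k)\|\le C$;

(ii) $\|Y_k\|\le|Y_0|e^{-\lambda\beta k/2}+C(b+\sqrt{\nu b})$;

(iii) $\|\bar x_k-\bar x_j\|\le C\big(\alpha(k-j)+\sqrt{\alpha\nu(k-j)}\big)$;

(iv) $\alpha\sum_{k<T}\mathbb E|\nabla F(\bar x_k)|^2\le C$;

(v) $\mathbb E(U_T-U_0)_+\le C(b+\sqrt\nu+\nu\tau)$.

**Proof.** Smoothness gives $|\nabla f(\mathbf 1\otimes\bar x_k)|^2\le2nLU_k$, and hence $|\nabla f(x_k)|^2\le C(U_k+|Y_k|^2)$. Since $|D_k-\nabla F(\bar x_k)|\le L|Y_k|$ and $\alpha L\le\frac12$, the descent inequality gives
$$U_{k+1}\le U_k-\frac\alpha2|\nabla F(\bar x_k)|^2+\frac{\alpha L^2}2|Y_k|^2+\langle\nabla F(\bar x_k),\bar\mu_k\rangle+L|\bar\mu_k|^2 . \tag{11}$$
By (10) and Young's inequality,
$$\|Y_{k+1}\|^2\le(1-\lambda\beta)\|Y_k\|^2+\frac{\alpha b}\lambda\|\nabla f(x_k)\|^2+C\alpha\nu . \tag{12}$$
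Since $\alpha=o(\beta)$, the sequence $S_k=\mathbb E(U_k+|Y_k|^2)$ satisfies $S_{k+1}\le(1+C\alpha b)S_k+C\alpha\nu$. Thus, $S_k\le e^{Cb\tau}(S_0+C\nu\tau)\le C$, proving (i). Then (12) gives (ii), and (10) gives (iii).

By (ii) and (7), $\alpha\sum_{k<T}\|Y_k\|^2\le Cb$. Summing (11) and taking expectations proves (iv). By (iv), the martingale $\sum_{k<T}\langle\nabla F(\bar x_k),\bar\mu_k\rangle$ has second moment at most $C\nu$. Summing (11) and taking positive parts now proves (v). ∎

Define $h(x)=-\mathcal L^{-1}W\nabla f(\mathbf 1\otimes x)$ and
$$G(s,x)=\frac1n\sum_i\nabla f_i\Big(x+\big[e^{-s\mathcal L/b}Y_0+b\,h(x)\big]_i\Big). \tag{13}$$
Since $h$ is Lipschitz and $b\to0$, the field $G$ is $2L$-Lipschitz in $x$. Also, $\|h(\bar x_k)\|\le C$.

**Lemma A.3.** For $k\le T$ and $k\alpha\le s<(k+1)\alpha$,
$$\|D_k-G(s,\bar x_k)\|\le C\big(be^{-cs/b}+b^2+\sqrt{\nu b}\big).$$

**Proof.** Iterating (10) gives
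$$\begin{aligned}Y_k={}&P^kY_0+b(I-P^k)h(\bar x_k)+\sum_{j<k}P^{k-1-j}W\mu_j\\&-\alpha\sum_{j<k}P^{k-1-j}W\big(\nabla f(x_j)-\nabla f(\mathbf 1\otimes\bar x_k)\big).\end{aligned}$$
By orthogonality, the first sum has norm at most $C\sqrt{\nu b}$. By Lemma A.2(ii), (iii), the last term has norm at most
$$C\alpha\sum_{j<k}(1-\lambda\beta)^{k-1-j}\big(\|Y_j\|+\|\bar x_k-\bar x_j\|\big)\le Cb\big(e^{-c\beta k}+b+\sqrt{\nu b}\big).$$
Moreover, $\|bP^kh(\bar x_k)\|\le Cbe^{-c\beta k}$. Finally, $P-e^{-\beta\mathcal L}=O(\beta^2)$, so telescoping gives $|(P^k-e^{-s\mathcal L/b})Y_0|\le C\beta e^{-c\beta k}$. Since $\beta\le b$ and each $\nabla f_i$ is Lipschitz, the lemma follows. ∎

## Appendix B. Proof of Theorem 1

The construction uses two classical facts. Decentralized gradient descent has a bias proportional to its step-size [9], here the ratio $b$. The time needed to pass a slightly perturbed degenerate equilibrium is a negative power of the perturbation [10], [11]. We match this time to $\tau$ for all $T$ simultaneously.

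**Step 1: A family of problems.** Call $\phi\in C^1(\mathbb R)$ a *profile* if:

- $\phi'$ is Hölder continuous of some order $\vartheta\in(0,1]$;
- $\phi(0)=0$, and $\phi>0$ on $(-\infty,2)\setminus\{0\}$;
- $\phi(x)=2-x$ for $|x|\ge3/2$.

Take $H\in C_c^\infty(\mathbb R)$ with $H'(x)=\sqrt{4+2x}$ on $[-1,1]$, so that $H'H''=1$ there. Take $q\perp\mathbf 1$ with $q^\top\mathcal Lq=n$, and put $p=\mathcal Lq$. Define
$$F(x)=-\int_0^x\phi(y)\,dy,\qquad f_i=F+p_iH . \tag{14}$$
These costs are coercive, have bounded second derivatives, and average to $F$. Start all nodes at $y_0<0$. Then $Y_0=0$ and $h=-qH'$. Since $\sum q_i=\sum p_i=0$ and $\sum p_iq_i=n$, Taylor's formula gives, uniformly in $x$,
$$-G(s,x)=\phi(x)+bH'(x)H''(x)+O(b^{1+\vartheta}).$$
By Lemma A.3, $-D_k=(\phi+bH'H'')(\bar x_k)+\rho_k$, where $\|\rho_k\|\le C(be^{-c\beta k}+b^{1+\vartheta}+\sqrt{\nu b})$.

**Step 2: The state measures elapsed time.** Let $g=b+|\phi|$ and $\Psi(x)=\int_{y_0}^xdy/g(y)$. Suppose
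$$b^\vartheta\tau\to0,\qquad \nu\tau^2/b\to0 . \tag{15}$$
Fix $z<2$. Let $\varsigma\le T$ be a stopping time with $\bar x_k\le z$ for all $k<\varsigma$. We claim that
$$\mathbb E|\Psi(\bar x_\varsigma)-\alpha\varsigma|\le\sqrt{\mathcal N}+C\mathcal N+o(1),\qquad \mathcal N=\mathbb E\sum_{k<\varsigma}\frac{\bar\mu_k^2}{b\,g(\bar x_k)}, \tag{16}$$
where $C$ does not depend on $z$.

Since $g$ is Lipschitz and $g\ge b$,
$$\Big|\Psi(x+y)-\Psi(x)-\frac y{g(x)}\Big|\le\frac{Cy^2}{b\,g(x)} .$$
Apply this with $x=\bar x_k$ and $y=-\alpha D_k+\bar\mu_k$, and sum over $k<\varsigma$. The expected absolute error has four parts.

- For $x\le z$, we have $(\phi+bH'H'')/g=1+O_z(b)$. Indeed, the ratio equals $1$ on $[-1,1]$, and $\phi\ge c_z$ on the rest of $(-\infty,z]$. This contributes $O_z(b\tau)$.
- The terms $\alpha\rho_k/g(\bar x_k)$ contribute at most $C(b+b^\vartheta\tau+\tau\sqrt{\nu/b})$.
- The martingale $\sum_{k<\varsigma}\bar\mu_k/g(\bar x_k)$ has second moment at most $\mathcal N$.
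- The quadratic remainders contribute at most $C(\alpha\tau/b^2+\mathcal N)$, and $\alpha\tau/b^2\le\nu\tau$.

Thus, (7) and (15) prove (16).

**Step 3: Choice of the profile.** Take a profile that is smooth away from $0$ and equals $a_0|x|^m$ on $[-1,1]$, where
$$m=\frac{u-v}{2u-v-1}>1,\qquad a_0=\Big(\frac{2\pi}{m\sin(\pi/m)}\Big)^ma_1^{1-2m}a_2^{m-1}. \tag{17}$$
Since $1-1/m=(1-u)/(u-v)$, for every $T$ we have
$$\int_{\mathbb R}\frac{dx}{b+a_0|x|^m}=\frac{2\pi}{m\sin(\pi/m)}\,a_0^{-1/m}b^{1/m-1}=\tau . \tag{18}$$
The first condition in (15) holds because $\vartheta=\min\{1,m-1\}>1-1/m$. The second means $3v>2+2w_+$. This is assumed if $w\le0$. If $w>0$, it follows from $3v-2-2w=\kappa+(2u-v-1)>0$.

Next, we estimate $\mathcal N$. By Lemma A.1, the conditional second moment of $\bar\mu_k$ is at most
$$C\beta^2\big(\chi(\sigma_k)+\min\{1,|\bar x_k|\}+|Y_k|+b^2\big).$$
For $x\le z$, we have $\min\{1,|x|\}/g(x)\le C_zb^{1/m-1}\le C_z\tau$. Also, $\|Y_k\|\le Cb$, since $\nu\le b$ by (15). Therefore,
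$$\mathcal N\le C\frac{\beta^2}{b^2}\sum_{k<T}\chi(\sigma_k)+C_z\frac{\nu\tau^2}b .$$
The first term is $O(T^{-\kappa})$ if $w\ge-\frac12$. Otherwise, it is $O(T^{2u-4v+1/2})=o(1)$. Hence,
$$\limsup_{T\to\infty}\mathbb E|\Psi(\bar x_\varsigma)-\alpha\varsigma|\le C_0, \tag{19}$$
where $C_0$ does not depend on $z$, and $C_0=0$ if $\kappa>0$.

**Step 4: Location of the output.** For $x\in(0,2)$, (18) and dominated convergence give
$$\Psi(x)-\tau\to\psi(x):=\int_{y_0}^{-1}\frac{dy}{\phi(y)}+\int_1^x\frac{dy}{\phi(y)}-\frac2{a_0(m-1)} .$$
The function $\psi$ is an increasing bijection from $(0,2)$ onto $\mathbb R$. For $K>0$, put $z_\pm=\psi^{-1}(\pm2K)$ and $\varsigma=\min\{T,\inf\{k:\bar x_k>z_+\}\}$.

If $\bar x_T\notin[z_-,z_+]$, then either $\bar x_\varsigma>z_+$, or $\varsigma=T$ and $\bar x_T<z_-$. In both cases, $|\Psi(\bar x_\varsigma)-\alpha\varsigma|\ge K$ for large $T$. By (19),
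$$\limsup_{T\to\infty}\mathbb P(\bar x_T\notin[z_-,z_+])\le C_0/K .$$
Take $K>2C_0$. Since $\phi$ is bounded away from zero on $[z_-,z_+]$ and $\|Y_T\|\to0$, part (i) follows.

If $\kappa>0$, letting $K\downarrow0$ shows that $\bar x_T\to x^\circ=\psi^{-1}(0)$ in probability. Quadratic growth of $F$ gives $\bar x_T^2\le C(1+(U_T-U_0)_+)$. By Lemma A.2(v), these variables are uniformly integrable, so the convergence holds in mean square. Finally, $\int_{y_0}^{-1}dy/\phi(y)$ takes every real value as $y_0$ ranges over $(-\infty,0)$. Thus, every $x^\circ\in(0,2)$ occurs. ∎

## Appendix C. Proof of Theorem 2

We compare both runs with one Gaussian chain that depends only on $N$. The chain is steered toward the run, and the steering is paid for in relative entropy. This device comes from generalized couplings [12], and is related to privacy amplification by iteration [13].

We also use Skorokhod's embedding [14, Th. 37.6]. For a centered variable $\xi$ with finite fourth moment, a Brownian motion $B$ has a stopping time $t$ such that $B(t)$ has the law of $\xi$, $\mathbb Et=\mathbb E\xi^2$, and $\mathbb Et^2\le4\mathbb E\xi^4$.

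Let $\eta=1-T/N$. Starred quantities belong to the horizon $N$, and unstarred ones to $T$. The corresponding values of $\alpha,\beta,b,\tau,\nu$ are comparable, with ratios $1+O(\eta)$. Put $\delta=\alpha_*^{1/3}$, $s_j=j\delta$ and $k_j=\lfloor s_j/\alpha\rfloor$ for $s_j\le\tau$. Block $j$ consists of the iterations $k_j\le k<k_{j+1}$.

**Step 1: The drift.** For $k=\lfloor s/\alpha\rfloor$, let $Z(s)=\bar x_k-(s-k\alpha)D_k$ and $M(s)=\sum_{l<k}\bar\mu_l$. Then
$$Z(s)=\bar x_0+\int_0^s\big(-G_*(t,Z(t))+\rho(t)\big)dt+M(s),$$
where $\rho(s)=G_*(s,Z(s))-D_k$. By (13),
$$|G(s,x)-G_*(s,x)|\le C\eta\big(e^{-cs/b}+b|h(x)|\big).$$
Also, $\|Z(s)-\bar x_k\|\le C\alpha\le Cb^2$. Thus, Lemma A.3 gives
$$\|\rho(s)\|\le C\big((b+\eta)(e^{-cs/b}+b)+\sqrt{\nu b}\big). \tag{20}$$
Let $\Phi_j$ be the flow of $\dot x=-G_*(s,x)$ from $s_j$ to $s_{j+1}$. It is $e^{2L\delta}$-Lipschitz. With $Z_j=Z(s_j)$, write
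$$Z_{j+1}=\Phi_j(Z_j)+M(s_{j+1})-M(s_j)+R_j .$$
Gronwall's inequality gives
$$\|R_j\|\le C\int_{s_j}^{s_{j+1}}\big(\|\rho(s)\|+\|M(s)-M(s_j)\|\big)ds\le C\int_{s_j}^{s_{j+1}}\big(\|\rho(s)\|+\sqrt{\nu\delta}\big)ds . \tag{21}$$

**Step 2: The quantized noise.** Let $\Sigma_j(x)$ be the positive diagonal matrix with
$$\Sigma_j(x)_{ll}^2=\frac{\beta_*^2\delta}{n\alpha_*}V\big((s_{j+1}/\alpha_*)^w,x^{(l)}\big).$$
We construct the run block by block. Let $\mathcal G_j$ contain all randomness used before block $j$. For this block, take $nr$ new independent Brownian motions $B_i^{(l)}$. At iteration $k$, embed the conditional law of $\beta\xi_{i,k}^{(l)}$ in the unused part of $B_i^{(l)}$. Draw the gradient errors with separate randomness. By the strong Markov property, the constructed run has the law of (2).

Let $\Theta_i^{(l)}$ be the total time used on $B_i^{(l)}$, and define
$$\Lambda^{(l)}=\frac{\beta^2\delta}\alpha V\big((s_{j+1}/\alpha)^w,Z_j^{(l)}\big),\qquad \gamma_j^{(l)}=\frac1{\sqrt{n\Lambda^{(l)}}}\sum_iB_i^{(l)}(\Lambda^{(l)}).$$
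Since $\Lambda^{(l)}$ is $\mathcal G_j$-measurable, $\gamma_j$ is a standard Gaussian vector independent of $\mathcal G_j$.

Enlarge the filtration of $B_i^{(l)}$ at time zero by $\mathcal G_j$, the other Brownian motions, and the sampling randomness. In this filtration, $B_i^{(l)}$ is still a Brownian motion, and $\Theta_i^{(l)}$ and $\Lambda^{(l)}$ are stopping times. Itô's isometry gives
$$\big\|B_i^{(l)}(\Theta_i^{(l)})-B_i^{(l)}(\Lambda^{(l)})\big\|^2=\mathbb E\big|\Theta_i^{(l)}-\Lambda^{(l)}\big| .$$
We bound the right side in three parts, with sums taken over block $j$.

- The difference $\Theta_i^{(l)}-\beta^2\sum_kV(\sigma_k,x_{i,k}^{(l)})$ is a sum of $O(\delta/\alpha)$ martingale differences, each with second moment $O(\alpha^2\nu^2)$. Its norm is at most $C\nu\sqrt{\alpha\delta}\le C\nu\delta^2$.
- The block length differs from $\delta/\alpha$ by at most one. This contributes at most $C\alpha\nu\le C\nu\delta^2$.
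- Lemma A.2 gives $\|x_{i,k}-Z_j\|\le C(e^{-c\beta k}+b+\nu+\delta)$. By Lemma A.1, replacing the arguments of $V$ by those in $\Lambda^{(l)}$ contributes at most $C\nu\delta(b+\nu+\delta)+Ce_j$, where
$$e_j=\beta^2\sum_k\Big(e^{-c\beta k}+\big|\chi(\sigma_k)-\chi((s_{j+1}/\alpha)^w)\big|\Big).$$

In block $j$, we have $\max\{1,s_j/\alpha\}\le k+1\le s_{j+1}/\alpha$. The function $y\mapsto\chi(y^w)$ is monotone and at most $2T^{2w_+}$ on $[1,T]$. Its oscillations over the blocks therefore telescope, giving $\sum_je_j\le C(\beta+\nu\delta)\le C\nu(b+\delta)$.

The gradient errors contribute second moment at most $C\alpha\delta\le C\nu\delta b^2$ to the block. Lemma A.1 also gives $\sqrt{\Lambda^{(l)}/n}=(1+O(\eta))\Sigma_j(Z_j)_{ll}$ and $\Sigma_j(Z_j)_{ll}^2\le C\nu\delta$. Consequently,
$$M(s_{j+1})-M(s_j)=\Sigma_j(Z_j)\gamma_j+\varepsilon_j,$$
where
$$\mathbb E(\varepsilon_j\mid\mathcal G_j)=0,\qquad \|\varepsilon_j\|^2\le C\nu\delta(\eta^2+\delta+b+\nu)+Ce_j . \tag{22}$$

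**Step 3: Steering the Gaussian chain.** Let $\Gamma=2L+3$ and $X_0=\bar x_0$. Define
$$\begin{aligned}X_{j+1}&=\Phi_j(X_j)+\Sigma_j(X_j)(\gamma_j+\pi_j),\\ \pi_j&=\Gamma\delta\,\Sigma_j(X_j)^{-1}\big(\Phi_j(Z_j)-\Phi_j(X_j)\big).\end{aligned} \tag{23}$$
Then
$$Z_{j+1}-X_{j+1}=(1-\Gamma\delta)\big(\Phi_j(Z_j)-\Phi_j(X_j)\big)+\big(\Sigma_j(Z_j)-\Sigma_j(X_j)\big)\gamma_j+\varepsilon_j+R_j .$$
Put $E_j=\|Z_j-X_j\|$. The first term is $\mathcal G_j$-measurable and has norm at most $(1-2\delta)E_j$. By Lemma A.1, the variances $V$ in $\Sigma_j$ are at least $cN^{-w_-}$ and are Lipschitz in $x$. Hence, the second term has second moment at most $C\nu N^{w_-}\delta E_j^2=o(\delta)E_j^2$, using $w_-<w_0$. The second and third terms have conditional mean zero. Therefore,
$$E_{j+1}\le\big((1-\delta)^2E_j^2+2\|\varepsilon_j\|^2\big)^{1/2}+\|R_j\| .$$
Induction and the triangle inequality in $\mathbb R^2$ yield
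$$E_j\le\Big(2\sum_{l<j}(1-\delta)^{2(j-1-l)}\|\varepsilon_l\|^2\Big)^{1/2}+\sum_{l<j}(1-\delta)^{j-1-l}\|R_l\| .$$
Substituting (20)–(22), and using $\int_0^\infty e^{-cs/b}ds=O(b)$, we obtain
$$\max_jE_j^2\le C\mathcal E,\qquad \mathcal E=\nu(\eta^2+\delta+b+\nu)+b^2(b^2+\eta^2). \tag{24}$$

**Step 4: The cost of steering.** Let $X^*$ solve the first line of (23) with $\pi_j=0$. Its transition laws do not depend on $T$.

Each $\pi_j$ is $\mathcal G_j$-measurable. Given the earlier inputs, the law of $\gamma_j+\pi_j$ is thus a mixture of the laws $N(\pi_j,I_r)$. By convexity, the chain rule and data processing for relative entropy,
$$\mathrm{KL}(\operatorname{Law}X\,\|\,\operatorname{Law}X^*)\le\frac12\sum_j\|\pi_j\|^2\le C\mathcal E\frac\alpha{\beta^2}\sum_j\frac\delta{\chi((s_{j+1}/\alpha_*)^w)}\le C\mathcal E\frac{\tau N^{w_-}}\nu .$$
For $w\ge0$, the last inequality uses $\chi(\sigma)\ge\sigma^2$ and $2w<1$. For $w<0$, it uses $\chi(\sigma)\ge\sigma\ge N^w$.

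Since $\tau\delta\asymp N^{1-4u/3}$, (5) and (7) give
$$\begin{aligned}\mathcal E\frac{\tau N^{w_-}}\nu&=N^{w_-}\Big(\frac{(\eta\tau)^2}\tau+\tau(\delta+b+\nu)\Big)+\frac{b^2N^{w_-}}{\nu\tau}\big((b\tau)^2+(\eta\tau)^2\big)\\&\le C\big(1+(\eta\tau)^2\big)N^{-\theta}.\end{aligned}$$
Pinsker's inequality and (24) now imply
$$|\mathbb E\varphi(Z_j)-\mathbb E\varphi(X_j^*)|\le C_\varphi(1+\eta\tau)N^{-\theta/2}.$$
For $j=\lfloor s/\delta\rfloor$, Lemma A.2 gives $\|\bar x_{\lfloor s/\alpha\rfloor}-Z_j\|\le C(\delta+\nu)\le CN^{-\theta}$. Apply these two bounds to the horizon $T$, and then to the horizon $N$ with $\eta=0$. Since $\eta\tau\le C(N-T)N^{-u}$, the triangle inequality proves (8). ∎

## Appendix D. Proof of Theorem 4

The lower limit is zero by Theorem 3. Here $b\asymp T^{-0.15}$, $\tau\asymp T^{0.1}$ and $\nu\asymp T^{-0.38}$. Thus, (15) holds with $\vartheta=1$, and
$$b^{1/2}\tau\to\infty,\qquad \nu b^{-5/2}\to0 . \tag{25}$$
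We use the costs (14) with $y_0=-1$.

**Step 1: Construction of the profile.** Let $\phi_0$ be a smooth profile equal to $x^2$ on $[-1,1]$. Let $\Pi:\mathbb R\to[0,1]$ be smooth, supported in $[1/2,1]$, and equal to $1$ on $[0.6,0.9]$. For $\ell_1=1/4$, $\ell_{j+1}\le\ell_j/4$ and $t_j\in(0,1)$, put
$$\phi_j(x)=\phi_0(x)\Big(1-\sum_{l\le j}(1-t_l)\Pi(x/\ell_l)\Big),\qquad \phi=\lim_j\phi_j .$$
The bumps have disjoint supports, and $x^2\Pi(x/\ell)$ has second derivative bounded uniformly in $\ell$. Hence, $\phi$ is a profile with $\vartheta=1$.

Suppose $\phi_{j-1}$ and $\ell_j$ are fixed. Below, $c_j,C_j$ may depend on them. For large $T$, consider $\int_{-1}^1dx/(b+\phi_j)$ as a continuous function of $t_j\in[0,1]$. At $t_j=1$, it is at most $C_jb^{-1/2}<\tau$. At $t_j=0$, it is at least $0.3\ell_j/b>\tau$. Choose $t_j$ so that it equals $\tau$.

Then $0.3\ell_j/(b+t_j)\le\tau$, so $b+\phi_j\ge c_j/\tau$ on $[\ell_j/2,\ell_j]$. Elsewhere on $[-1,3/2]$, we have $\phi_j\ge c_jx^2$. Therefore,
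$$\frac\nu b\int_{-1}^{3/2}\frac{dx}{(b+\phi_j)^2}\le C_j\frac\nu b\big(b^{-3/2}+\tau^2\big).$$
By (15) and (25), we can fix $T=T_j\ge j$, with its corresponding $t_j$, so that this is at most $1/j$. Set $\ell_{j+1}=\min\{\ell_j/4,b^2\}$, with $b$ evaluated at $T_j$.

At this horizon, replacing $\phi_j$ by $\phi$ changes the two integrals above by at most $b$ and $1$, respectively. Thus, along $T=T_j$,
$$\Psi(1)-\tau\to0,\qquad \frac\nu b\int_{-1}^{3/2}\frac{dx}{g(x)^2}\to0 . \tag{26}$$

**Step 2: Location of the output.** By (26), there is a fixed $K>0$ such that $\Psi(1/2)\le\tau-K$ and $\Psi(3/2)\ge\tau+K$ for large $j$. Let $\varsigma$ be the first $k\le T$ with $|\Psi(\bar x_k)-\alpha k|>K$, and let $\varsigma=T$ if there is none. Then $\bar x_k\le3/2$ for $k<\varsigma$.

The function $\log(g\circ\Psi^{-1})$ is Lipschitz uniformly in $T$, since its derivative is $g'\circ\Psi^{-1}$ almost everywhere. Hence, $1/g(\bar x_k)\le C/g(\Psi^{-1}(s))$ for $k<\varsigma$ and $s\in[k\alpha,(k+1)\alpha]$. It follows that
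$$\mathcal N\le\frac{C\nu}b\int_0^\tau\frac{ds}{g(\Psi^{-1}(s))}\le\frac{C\nu}b\int_{-1}^{3/2}\frac{dx}{g(x)^2}\to0 .$$
By (16), $|\Psi(\bar x_\varsigma)-\alpha\varsigma|\le K$ with probability tending to one. On this event, $\varsigma=T$ and $\bar x_T\in[1/2,3/2]$, where $|F'|$ is bounded away from zero. Since $\|Y_T\|\to0$, the upper limit is positive. ∎

## References

[1] J. Chen, J. Wang, and J.-F. Zhang, "Differentially private distributed nonconvex stochastic optimization with quantized communication," arXiv:2403.18254.

[2] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[3] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," in *NeurIPS*, 2017.

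[4] A. Reisizadeh, H. Taheri, A. Mokhtari, H. Hassani, and R. Pedarsani, "Robust and communication-efficient collaborative learning," in *NeurIPS*, 2019.

[5] A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir, and X. Li, "Demystifying the myths and legends of nonconvex convergence of SGD," arXiv:2310.12969.

[6] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, 2000.

[7] A. Mukherjee and J. Liu, "Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise," arXiv:2609.12119.

[8] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *ICML*, 2020.

[9] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, 2016.

[10] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, vol. 74, 1980.

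[11] J. E. Hirsch, B. A. Huberman, and D. J. Scalapino, "Theory of intermittency," *Phys. Rev. A*, vol. 25, 1982.

[12] O. Butkovsky, A. Kulik, and M. Scheutzow, "Generalized couplings and ergodic rates for SPDEs and other Markov models," *Ann. Appl. Probab.*, vol. 30, 2020.

[13] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," in *FOCS*, 2018.

[14] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
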